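\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\best}{\mathit{best}}
\newcommand{\X}{\bigcirc}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\head}[1]{\medskip\noindent\textsf{#1}:}

\title{Synthesis from Recursive-Components Libraries\\ without Tree Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synthesis from a library, a system is assembled from given components so
as to satisfy a specification. Lustig and Vardi studied finite-state
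components that call and return to one another, with specifications in
Nested-Words Temporal Logic (NWTL), and showed that realizability and
synthesis are 2EXPTIME-complete. Their proof constructs an alternating tree
automaton and then applies an emptiness test whose correctness rests on
determinization.

We give an elementary proof of the same theorem. The algorithm lists a finite
set of contracts and discards those that no component can fulfil. It is
complete because every correct system can be shrunk, which we show by a short
argument about orderings of the states of an automaton. The upper bound uses
no tree automata, games, or determinization. Its only external ingredient is
the translation of NWTL into nested-word automata.
\end{abstract}

\section{Introduction}

Programmers build most systems out of procedures that somebody else has
written. The code of these procedures is fixed, and what remains to be decided
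is which procedure is invoked where. Temporal synthesis, as formulated by
Pnueli and Rosner~\cite{PR89}, places no such restriction on the system it
produces. Lustig and Vardi therefore proposed to synthesize from a library of
transducers. They first treated components that hand over control
permanently~\cite{LV09}, and then components that call one another and
return~\cite{LV11}. The main result of the latter paper is that, for
specifications in the nested-words temporal logic NWTL~\cite{AABEIL08},
realizability and synthesis are 2EXPTIME-complete.

There are two obstacles to such a result. A composition has an unbounded call
stack, and there is no given bound on the number of component instances it
needs. In~\cite{LV11} the first is overcome by an alternating B\"uchi tree
automaton that searches a composition tree for a bad computation, with
separate treatment of three kinds of computations that never return. The
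second is left to the emptiness test of Kupferman and Vardi~\cite{KV05} for the
dual automaton. That test does not perform Safra's
determinization~\cite{Saf88}, but its correctness proof uses determinization to
bound the size of a witness. Later work considered modular strategies in
recursive games with visibly pushdown objectives, again by means of tree
automata~\cite{DLV14}, and a problem that combines such games with synthesis
from libraries~\cite{DL16}.

In this paper we overcome both obstacles directly. Take a nested-word automaton
for the negated specification. We attach to each component instance a
\emph{contract}, which says how the automaton can move between a call and its
return, and bounds its visits to accepting states when the call does not
return. Whether a component fulfils a contract, given the contracts of the
components it calls, is a question about paths in one finite graph. All three
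kinds of nonreturning computations are covered by the same two inequalities.
It remains to bound the numbers that occur in contracts. For this we show that
a correct composition needs only one instance for each choice of a call--return
summary, a relative order of the numbers, and a permutation of the states of
the automaton (Claim~\ref{clm:small}). The synthesis algorithm is then a single
elimination loop.

Several of the ingredients are well known. Procedure summaries go back to
Sharir and Pnueli~\cite{SP81}, and were used for B\"uchi conditions
in~\cite{ABEGRY05}. Our graph of a component is a variant of the configuration
graph in~\cite{LV11}. Checking a module under assumptions about the others is
the approach of~\cite{DLV14}. The numbers in a contract are akin to the
annotations of bounded synthesis~\cite{SF07}, and the loop is in the style of
Pratt's elimination procedure~\cite{Pra79}. The shrinking argument borrows the
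choice of lexicographically least representatives from proofs of positional
determinacy~\cite{EJ91}, and the use of a permutation as memory from appearance
records~\cite{GH82}. An order together with a permutation also appears in the
states of determinization constructions~\cite{Pit07,LP19}. What we add is a way
of updating the permutation from the numbers in the contracts, which makes
determinization unnecessary. We have not seen this argument elsewhere.

\section{Preliminaries}\label{sec:prelim}

We write $[n]$ for $\{1,\ldots,n\}$. Graphs may have parallel edges. Paths and
cycles may repeat vertices, and the weight of a path is the sum of the weights
of its edges.

\head{Nested words and NWBA}
A \emph{nested word} is a finite or infinite word in which each position is
marked as a \emph{call}, a \emph{return}, or \emph{internal}. Calls and returns
are matched like parentheses, and an unmatched call is \emph{pending}.
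A \emph{nested-word B\"uchi automaton} (NWBA) is a tuple
$\A=\tuple{\Sigma,Q,Q_0,Q_f,P,P_0,P_f,\delta_c,\delta_i,\delta_r}$. Here $Q$ is
a finite set of states, with initial states $Q_0$ and accepting states $Q_f$,
and $P$ is a finite set of hierarchical symbols, with initial symbols $P_0$ and
final symbols $P_f$. On a letter $\sigma\in\Sigma$, a run moves from $q$ to
$q'$ as follows.
\begin{itemize}
\item At an internal position it uses a transition $(q,\sigma,q')\in\delta_i$.
\item At a call it uses a transition $(q,\sigma,q',p)\in\delta_c$, and
\emph{emits} $p$.
\item At a return it uses a transition $(q,p,\sigma,q')\in\delta_r$, where $p$
was emitted at the matching call. If the return is unmatched, $p$ is any symbol
of $P_0$.
\end{itemize}
A run is \emph{accepting} if it starts in $Q_0$, emits symbols of $P_f$ at all
pending calls, and either is finite and ends in $Q_f$ or visits $Q_f$
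infinitely often.

\head{NWTL}
The logic NWTL~\cite{AABEIL08} has Boolean connectives, tests for letters,
calls and returns, and next and previous operators for both the linear order
and the matching. Its until and since operators follow \emph{summary paths},
which jump from a call to its matching return unless this would overshoot the
target. On words without matched calls, summary until is the ordinary until, so
an LTL formula can be read as an NWTL formula with the same meaning. Beyond this
we use two published results, one for each bound.
\begin{itemize}
\item[(F1)] Given an NWTL formula $\varphi$ over $\Sigma$, one can construct, in
time exponential in $|\varphi|$ and polynomial in $|\Sigma|$, an NWBA that
accepts exactly the finite and infinite nested words satisfying
$\varphi$~\cite[Section~5]{AABEIL08}.
\item[(F2)] Given an LTL formula $\psi$ over input and output propositions, it
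is 2EXPTIME-hard to decide whether some finite-state transducer satisfies
$\psi$ on all infinite input sequences~\cite{Ros92}.
\end{itemize}

\section{The computational model}

\noindent\textsf{Components and compositions}:
We use the model of~\cite{LV11}. A \emph{library} $\Lib$ is a finite set of
\emph{components} over common alphabets $\Sigma_I$ and $\Sigma_O$. A component
has a finite set $S$ of states, an initial state $s_0$, a transition function
$\delta:S\times\Sigma_I\to S$, and an output function $L:S\to\Sigma_O$. Among
its states are $n_C$ \emph{call states} and $n_R$ \emph{return states}, which
are distinct and are called \emph{exit states}, and $n_R$ \emph{re-entry
states} $e_1,\ldots,e_{n_R}$. The numbers $n_C$ and $n_R$ are the same
throughout the library, and are part of the input. We put
$\Sigma=\Sigma_I\times\Sigma_O$. After discarding unused output letters,
$|\Sigma|$ is polynomial in the size of the library.

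A \emph{composition} is a finite set $V$ of \emph{elements} with a root
$v_0\in V$. Each element $v$ has a component $C_v\in\Lib$ and an interface
function $f_v:[n_C]\to V$. Any number of elements may use the same component.

\head{Computations}
A running composition keeps a stack of elements and a current state of the top
element. At the start the stack holds only $v_0$, in its initial state. Suppose
that the top element $v$ is in state $s$ and reads $a\in\Sigma_I$. This step
produces a position with the letter $(a,L(s))$.\footnote{One may instead let a
position show the output of the state entered. The proof of
Theorem~\ref{thm:automaton} only needs the letter of a step to be determined by
the triple $(C_v,s,a)$, so this triple may be taken as the letter. An NWBA for
the other convention is then simulated, with polynomial blow-up, by guessing
the output of the state entered and checking it at the next position. At the
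final return, which can be recognized by making the initial hierarchical
symbols fresh copies, the output is $L(\delta(s,a))$. The lower-bound reduction
works under both conventions.}
Its effect depends on $s'=\delta(s,a)$.
\begin{enumerate}
\item If $s'$ is not an exit state, the position is internal and $v$ moves to
$s'$.
\item If $s'$ is the $j$-th call state, the position is a call. The element
$f_v(j)$ is pushed and starts in its initial state.
\item If $s'$ is the $k$-th return state, the position is a return and $v$ is
popped. The element below resumes in its state $e_k$. If there is no such
element, the return is unmatched and the execution terminates.
\end{enumerate}
A \emph{computation} is the nested word produced by an infinite or terminated
execution. A composition \emph{realizes} $\varphi$ if all its computations
satisfy $\varphi$. Given $\Lib$ and $\varphi$, the \emph{realizability problem}
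asks whether such a composition exists, and the \emph{synthesis problem} asks
in addition to output one.

\section{Recursive-library-components synthesis algorithm}

We work with an automaton for the forbidden computations. Say that a composition
\emph{avoids} an NWBA $\A$ if $\A$ accepts none of its computations.

\begin{theorem}\label{thm:automaton}
Given a library $\Lib$ and an NWBA $\A$, one can decide whether some
composition over $\Lib$ avoids $\A$, and construct one if so, in time
$2^{\mathrm{poly}(|\Lib|,|\A|)}$.
\end{theorem}

The theorem of Lustig and Vardi is a consequence.

\begin{theorem}\label{thm:main}
For libraries of recursive components and NWTL specifications, the
realizability and synthesis problems are 2EXPTIME-complete.
\end{theorem}

\begin{proof}
For the upper bound, translate $\neg\varphi$ into an NWBA by (F1) and apply
Theorem~\ref{thm:automaton}.

For the lower bound we reduce from (F2), viewing a jump as a call that never
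returns, as in~\cite{LV11}. Take one input proposition $\mathit{in}$ and two
output propositions $\mathit{out}$ and $\#$. For each of the four output
letters, let the library have a component that shows this letter and
immediately enters one of two call states, according to the input. Compositions
over this library are exactly the finite-state transducers over these
propositions, and their computations have no matched calls.

It remains to encode the propositions $z_0,\ldots,z_{\ell-1}$ of a given LTL
formula $\psi$, listed in the order in which they are set within a round. We
spread a round over $\ell$ positions. In $\psi$, replace $z_i$ by
$\X^i\mathit{in}$ or $\X^i\mathit{out}$, according to its kind, replace $\X$ by
$\X^\ell$, and replace $\alpha\U\beta$ by $(\#\to\alpha)\U(\#\wedge\beta)$.
Conjoin a formula stating that $\#$ holds exactly at the first position of each
block of $\ell$ positions. The result $\varphi$ has polynomial size. A
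transducer for $\psi$ gives one for $\varphi$ by reading and writing one bit at
a time. Conversely, a transducer for $\varphi$ gives one for $\psi$ by running
it for a block per round, with a fixed input at the positions that carry
outputs.
\end{proof}

The rest of the section proves Theorem~\ref{thm:automaton}. Fix $\Lib$ and
$\A$. Let $n=|Q|$, and let $m$ be the largest number of states of a component.
Put $\chi(q)=1$ for $q\in Q_f$ and $\chi(q)=0$ otherwise.

\head{The graph of a component}
A caller needs to know little about a call that returns. We record this
information in a \emph{summary}, which is a set
\[
R\subseteq Q\times P\times[n_R]\times Q\times\{0,1\}.
\]
Intuitively, the tuple $(q,p,k,q',b)$ allows the following: the callee starts
with $\A$ in state $q$, and leaves by its $k$-th return state, where $\A$ uses
the symbol $p$ and moves to $q'$. The bit $b$ says whether $\A$ entered $Q_f$
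on the way.

Formally, a component $C$ and summaries $R_1,\ldots,R_{n_C}$ for its callees
define a \emph{local graph}. Its vertices are the pairs in $S\times Q$ and the
sinks $\call(j,q)$ and $\ret(p,k,q)$. For each $a\in\Sigma_I$, with
$\sigma=(a,L(s))$ and $s'=\delta(s,a)$, the vertex $(s,q)$ has the following
edges.
\begin{itemize}
\item \emph{Internal step.} If $s'$ is not an exit state and
$(q,\sigma,q')\in\delta_i$, an edge to $(s',q')$ of weight $\chi(q')$.
\item \emph{Matched call.} If $s'$ is the $j$-th call state,
$(q,\sigma,q',p)\in\delta_c$, and $(q',p,k,q'',b)\in R_j$, an edge to
$(e_k,q'')$ of weight $\max(\chi(q'),b)$.
\item \emph{Pending call.} If $s'$ is the $j$-th call state,
$(q,\sigma,q',p)\in\delta_c$, and $p\in P_f$, an edge to $\call(j,q')$ of
weight $\chi(q')$.
\item \emph{Return.} If $s'$ is the $k$-th return state and
$(q,p,\sigma,q')\in\delta_r$, an edge to $\ret(p,k,q')$ of weight $\chi(q')$.
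\end{itemize}

\head{Contracts}
A \emph{contract} is a pair $(R,r)$ of a summary and a \emph{rank function}
$r:Q\to\N\cup\{\infty\}$. Intuitively, $r(q)$ bounds the weight that can still
be collected when the component is entered with $\A$ in state $q$. Formally,
$C$ \emph{fulfils} $(R,r)$ \emph{given} $(R_1,r_1),\ldots,(R_{n_C},r_{n_C})$ if,
for every $q\in Q$, every finite path from $(s_0,q)$ in the local graph has a
weight $h$ such that:
\begin{itemize}
\item[(a)] $h\le r(q)$;
\item[(b)] if the path ends in $\call(j,q')$, then $h+r_j(q')\le r(q)$;
\item[(c)] if the path ends in $\ret(p,k,q')$, then
$(q,p,k,q',\min(h,1))\in R$.
\end{itemize}
A summary is \emph{safe} if it has no tuple $(q,p,k,q',b)$ with $q\in Q_0$,
$p\in P_0$ and $q'\in Q_f$. A contract $(R,r)$ is \emph{initial} if $R$ is safe
and $r$ is finite on $Q_0$. A \emph{certificate} for a composition assigns a
contract $(R_v,r_v)$ to each element $v$, so that the contract of the root is
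initial and each $C_v$ fulfils $(R_v,r_v)$ given the contracts of
$f_v(1),\ldots,f_v(n_C)$.

\head{The algorithm}
Put
\[
N=2^{2n^2|P|n_R}\,(n+1)^n\,n!\qquad\text{and}\qquad K=Nmn.
\]
\begin{enumerate}
\item Let $Z$ be the set of all contracts whose finite ranks are at most $K$.
\item As long as possible, remove from $Z$ a contract that no component
fulfils given any $n_C$-tuple of contracts in $Z$.
\item If $Z$ contains no initial contract, report failure. Otherwise, output
the composition whose elements are the contracts in $Z$ and whose root is an
initial one. The component and the callees of each element are any that witness
its survival in step~2.
\end{enumerate}

We establish correctness in three steps. The first shows how to obtain ranks
once summaries are known. Suppose that each element $v$ of a composition has a
summary $R_v$, and let $G_v$ be the local graph of $C_v$ and
$R_{f_v(1)},\ldots,R_{f_v(n_C)}$. We call the vertex $(s_0,q)$ of $G_v$ an
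\emph{entry}, and denote it by $\tuple{v,q}$. The \emph{global graph} is the
disjoint union of the graphs $G_v$, together with an edge of weight $0$, called
a \emph{link}, from each sink $\call(j,q)$ of $G_v$ to $\tuple{f_v(j),q}$. A
cycle is \emph{bad} if it has positive weight and is reachable from
$\tuple{v_0,q}$ for some $q\in Q_0$.

\begin{observation}\label{obs:ranks}
Suppose that the summaries satisfy (c) at every element, that $R_{v_0}$ is
safe, and that the global graph has no bad cycle. Then the summaries extend to
a certificate whose finite ranks are at most $|V|mn$.
\end{observation}

\begin{proof}
Let $r_v(q)$ be the supremum of the weights of the finite paths from
$\tuple{v,q}$ in the global graph. Then (a) and (b) hold. If a cycle of positive
weight is reachable from $\tuple{v,q}$, then $r_v(q)=\infty$. Otherwise, no path
from $\tuple{v,q}$ leaves the same vertex twice by edges of weight~$1$. At most
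$|V|mn$ vertices have such outgoing edges, so $r_v(q)\le|V|mn$. In particular,
$r_{v_0}$ is finite on $Q_0$.
\end{proof}

Next we show that certificates capture correctness.

\begin{claim}\label{clm:cert}
A composition avoids $\A$ if and only if it has a certificate.
\end{claim}

\begin{proof}
An \emph{invocation} of $v$ is a terminating computation of the composition
with its root moved to $v$. The positions after a matched call to $v$, up to
and including the matching return, form an invocation of $v$. The \emph{exact
summary} $E_v$ consists of the tuples $(q,p,k,q',b)$ such that $\A$ can read,
from $q$ to $q'$, an invocation of $v$ that ends by the $k$-th return state,
using $p$ at the last position, where $b=1$ if some transition taken enters
$Q_f$ and $b=0$ otherwise. Thus $\A$ accepts no terminating computation if and
only if $E_{v_0}$ is safe.

Suppose that there is a certificate. We show $E_v\subseteq R_v$ for all $v$, by
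induction on the length of the invocation that witnesses a tuple. This
invocation consists of internal steps of $v$, calls by $v$ that are each
followed by a shorter invocation, and a final return. By induction, each call
with its invocation gives a matched-call edge of $G_v$. The run therefore gives
a path from $(s_0,q)$ to $\ret(p,k,q')$, whose weight is positive exactly when
the run enters $Q_f$. By (c), the tuple is in $R_v$. It follows that $E_{v_0}$
is safe.

Now consider an accepting run on an infinite computation. Contract each
outermost matched call, with its invocation, to one edge, and follow a link
after each pending call. This gives a path in the global graph from some
$\tuple{v_0,q}$ with $q\in Q_0$. Each edge stands for finitely many positions,
so the path has infinite weight. But every finite prefix has weight at most
$r_{v_0}(q)<\infty$: cut it at the links, and apply (a) to the last piece and
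(b) to the others. So no such run exists.

Conversely, suppose that the composition avoids $\A$, and take $R_v=E_v$. Then
$R_{v_0}$ is safe. Every matched-call edge can now be expanded into a call
followed by an invocation, with a run of $\A$ that enters $Q_f$ exactly when
the edge has weight~$1$. A path of $G_v$ from an entry to a return sink thus
expands into an invocation of $v$, which proves (c). A bad cycle would give an
infinite path of infinite weight from some $\tuple{v_0,q}$ with $q\in Q_0$.
This path expands into a computation and a run that visits $Q_f$ infinitely
often. The pending calls come from pending-call edges, so they emit symbols of
$P_f$, and the run is accepting. Hence there is no bad cycle, and
Observation~\ref{obs:ranks} gives a certificate.
\end{proof}

The last step justifies the bound $K$. We would like to keep just one element
among those whose ranks are ordered in the same way. The difficulty is that
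redirecting a call to this element may raise some ranks while lowering others.
We therefore keep one element for each order of priority among the states, and
let the priorities change along calls.

\begin{claim}\label{clm:small}
If some composition has a certificate, then some composition with at most $N$
elements has a certificate whose finite ranks are at most $K$.
\end{claim}

\begin{proof}
Fix a composition with a certificate. Write $v\sim w$ if $R_v=R_w$, the
functions $r_v$ and $r_w$ are finite on the same states, and
\[
r_v(q)\le r_v(q')\iff r_w(q)\le r_w(q')\qquad\text{for all }q,q'\in Q.
\]
A class of $\sim$ is determined by its summary and by the map that sends a state
of infinite rank to $\infty$, and any other state to the number of states of
smaller rank. So there are at most $N/n!$ classes. For each class and each
ordering $\pi=(\pi_1,\ldots,\pi_n)$ of $Q$, choose an element $v$ of the class
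for which
\[
\bigl(r_v(\pi_1),\ldots,r_v(\pi_n)\bigr)
\]
is lexicographically least. Let $\best(w,\pi)$ be the element chosen for $\pi$
in the class of $w$.

\emph{The new composition.} Its elements are the pairs $(v,\pi)$ with
$v=\best(v,\pi)$, so there are at most $N$ of them. The root is
$(\best(v_0,\pi),\pi)$ for an arbitrary fixed $\pi$. The element $(v,\pi)$ has
the component $C_v$ and the summary $R_v$. To define its $j$-th callee, let
$w=f_v(j)$ and build an ordering $\pi'$ in stages $i=1,\ldots,n$. Call a state
\emph{unused} at stage $i$ if it is not among $\pi'_1,\ldots,\pi'_{i-1}$.
\begin{quote}
Among the unused states $q$ with $r_w(q)\le r_v(\pi_i)$, let $\pi'_i$ be one
that maximizes $r_w$. If there is no such state, \emph{reset}: let $\pi'_i$
maximize $r_w$ among all unused states.
\end{quote}
The $j$-th callee of $(v,\pi)$ is $(\best(w,\pi'),\pi')$.

Since equivalent elements have equal summaries, the local graph of $(v,\pi)$ is
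$G_v$. So (c) still holds, and the summary of the root is safe. By
Observation~\ref{obs:ranks}, it suffices to show that the new global graph has
no bad cycle.

\emph{A bad cycle.} Consider a path of weight $h$ that starts at an entry
$\tuple{(v,\pi),q}$ and ends with its first link, at $\tuple{(v',\pi'),q'}$. If
$w$ is the corresponding callee of $v$ in the original composition, then
$v'=\best(w,\pi')\sim w$, and (b) gives
\[
h+r_w(q')\le r_v(q).
\]
So if $r_v(q)$ is finite, then so is $r_{v'}(q')$. Hence, on a path that starts
at the root with a state of $Q_0$, the first entry and all entries reached by
links have finite rank. By (a), no bad cycle lies within one local graph.

Suppose then that a bad cycle contains a link. Go around it forever, cutting
after each link. We obtain a periodic sequence of entries
$\tuple{(v_t,\pi^t),q_t}$ and original callees $w_t$, for $t\ge0$, with
$v_{t+1}=\best(w_t,\pi^{t+1})$. The numbers $x_t=r_{v_t}(q_t)$ and
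$x'_t=r_{w_t}(q_{t+1})$ are finite, and
\begin{equation}\label{eq:drop}
x'_t\le x_t,\quad\text{with strict inequality at least once in each period.}
\end{equation}
We prove the following two statements by induction on $i\in[n]$.
\begin{itemize}
\item[(i)] The ranks $r_{v_t}(\pi^t_i)$ and $r_{w_t}(\pi^{t+1}_i)$, for
$t\ge0$, all have the same value.
\item[(ii)] $q_t\ne\pi^t_i$ for all $t$.
\end{itemize}
This will be a contradiction, since $q_0$ occurs somewhere in the ordering
$\pi^0$.

\emph{The induction.} Assume both statements for all indices below $i$, and put
$y_t=r_{v_t}(\pi^t_i)$ and $y'_t=r_{w_t}(\pi^{t+1}_i)$. As $v_{t+1}\sim w_t$,
\begin{equation}\label{eq:order}
x_{t+1}\text{ compares with }y_{t+1}\text{ (as $<$, $=$ or $>$) just as }
x'_t\text{ compares with }y'_t.
\end{equation}
In the ordering $\pi^{t+1}$, the rank vector of $v_{t+1}$ is lexicographically
at most that of $w_t$. Their first $i-1$ coordinates agree by (i), so
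\begin{equation}\label{eq:lex}
y_{t+1}\le y'_t.
\end{equation}

Consider stage $i$ in the construction of $\pi^{t+1}$. By (ii), the state
$q_{t+1}$ is still unused. If $x_t\le y_t$, then $x'_t\le y_t$ by
\eqref{eq:drop}, so $q_{t+1}$ is a candidate, there is no reset, and
$x'_t\le y'_t$. If there is a reset, then $x'_t\le y'_t$ as well. In both cases
\eqref{eq:order} gives $x_{t+1}\le y_{t+1}$. Thus, after one reset at stage $i$,
the inequality $x_t\le y_t$ holds forever and there is no further reset at that
stage. By periodicity, there is none at all.

Without resets we have $y_t\ge y'_t$, and so $y_t\ge y'_t\ge y_{t+1}$ by
\eqref{eq:lex}. By periodicity, all these ranks have one value $y$, which
proves~(i). By \eqref{eq:drop} and \eqref{eq:order}, as $t$ grows, $x_t$ can
only move from above $y$ towards below $y$, never back. By periodicity, it is
always above, always equal, or always below. It is not always equal, since a
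strict inequality in \eqref{eq:drop} would then give $x_{t+1}<y$. So
$x_t\ne y_t$ for all $t$, which proves~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:automaton}]
If the algorithm outputs a composition, then assigning to each element the
contract that it is gives a certificate. By Claim~\ref{clm:cert}, the
composition avoids $\A$. Conversely, suppose that some composition avoids $\A$.
By Claims~\ref{clm:cert} and~\ref{clm:small}, there is a certificate whose
contracts all belong to $Z$ at the start. None of them can be the first among
them to be removed, since each is fulfilled given contracts of the same
certificate. So an initial contract survives.

We turn to the running time. At the start, $Z$ has
$M=2^{2n^2|P|n_R}(K+2)^n$ members, and $\log M$ is polynomial in $|\Lib|$ and
$|\A|$. There are at most $M$ removals. Finding the next one takes at most
$|\Lib|\cdot M^{n_C+1}$ tests of fulfilment. Each test takes polynomial time:
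(a) and (b) ask for maximal path weights in a local graph, which are infinite
when a cycle of positive weight can be inserted, and (c) asks for reachability
while recording whether an edge of weight $1$ has been used. The total time is
$2^{\mathrm{poly}(|\Lib|,|\A|)}$.
\end{proof}

\section{Discussion}

We proved that NWTL synthesis from libraries of recursive components is
2EXPTIME-complete using only finite graphs and rank functions. The alternating
tree automaton of~\cite{LV11} is bypassed, and we do not reconstruct it. Our aim
was a simple proof, and we claim no improvement in the running time.

It is also noted in~\cite{LV11} that nothing is gained by allowing infinitely
many elements. This follows from our argument by using ordinals as ranks. Take
an infinite composition that avoids $\A$, with its exact summaries. In the
global graph, give rank $\infty$, above all ordinals, to each vertex from which
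some path has infinite weight. On the other vertices, reachability by a path of
positive weight admits no infinite chain. We can therefore give each of them
the least ordinal exceeding the ranks of all vertices so reachable from it.
The root entries with states in $Q_0$ receive ordinal ranks. From a vertex of
ordinal rank, ranks never increase along edges, and they decrease along edges
of weight~$1$. The proof of Claim~\ref{clm:small} uses (a) and (b) only through
these facts, and lexicographically least vectors of ordinals exist. Reading
``finite'' as ``different from $\infty$'' for the ranks of the original
composition, it yields a composition with at most $N$ elements that avoids
$\A$.

Finally, the proof of Claim~\ref{clm:small} depends on calls and returns only
through the equality of summaries. For components that never return, summaries
can be omitted. By the correspondence between transducers and compositions used
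in the lower bound, we then obtain a statement about ordinary synthesis: if
some finite-state transducer avoids a B\"uchi word automaton with $n$ states,
then one with at most $(n+1)^n\,n!$ states does. This is the kind of bound that
\cite{KV05} obtains from determinization.

\begin{thebibliography}{99}

\bibitem{AABEIL08}
R.~Alur, M.~Arenas, P.~Barcel\'o, K.~Etessami, N.~Immerman, and L.~Libkin.
First-order and temporal logics for nested words.
\emph{Logical Methods in Computer Science} 4(4), 2008.
Corrected version, 2011, arXiv:0811.0537.

\bibitem{ABEGRY05}
R.~Alur, M.~Benedikt, K.~Etessami, P.~Godefroid, T.~Reps, and M.~Yannakakis.
Analysis of recursive state machines.
\emph{ACM Transactions on Programming Languages and Systems} 27(4), 2005.

\bibitem{DL16}
I.~De~Crescenzo and S.~La~Torre.
A general modular synthesis problem for pushdown systems.
In \emph{Proc.\ VMCAI}, 2016.

\bibitem{DLV14}
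I.~De~Crescenzo, S.~La~Torre, and Y.~Velner.
Visibly pushdown modular games.
In \emph{Proc.\ GandALF}, 2014. arXiv:1408.5969.

\bibitem{EJ91}
E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy.
In \emph{Proc.\ FOCS}, 1991.

\bibitem{GH82}
Y.~Gurevich and L.~Harrington.
Trees, automata, and games.
In \emph{Proc.\ STOC}, 1982.

\bibitem{KV05}
O.~Kupferman and M.~Y. Vardi.
Safraless decision procedures.
In \emph{Proc.\ FOCS}, 2005.

\bibitem{LP19}
C.~L\"oding and A.~Pirogov.
Determinization of B\"uchi automata: Unifying the approaches of Safra and
Muller-Schupp.
In \emph{Proc.\ ICALP}, 2019. arXiv:1902.02139.

\bibitem{LV09}
Y.~Lustig and M.~Y. Vardi.
Synthesis from component libraries.
In \emph{Proc.\ FoSSaCS}, 2009.

\bibitem{LV11}
Y.~Lustig and M.~Y. Vardi.
Synthesis from recursive-components libraries.
In \emph{Proc.\ GandALF}, 2011. arXiv:1106.1228.

\bibitem{Pit07}
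N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity
automata.
\emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem{PR89}
A.~Pnueli and R.~Rosner.
On the synthesis of a reactive module.
In \emph{Proc.\ POPL}, 1989.

\bibitem{Pra79}
V.~R. Pratt.
Models of program logics.
In \emph{Proc.\ FOCS}, 1979.

\bibitem{Ros92}
R.~Rosner.
\emph{Modular Synthesis of Reactive Systems}.
PhD thesis, Weizmann Institute of Science, 1992.

\bibitem{Saf88}
S.~Safra.
On the complexity of $\omega$-automata.
In \emph{Proc.\ FOCS}, 1988.

\bibitem{SF07}
S.~Schewe and B.~Finkbeiner.
Bounded synthesis.
In \emph{Proc.\ ATVA}, 2007.

\bibitem{SP81}
M.~Sharir and A.~Pnueli.
Two approaches to interprocedural data flow analysis.
In \emph{Program Flow Analysis: Theory and Applications}. Prentice-Hall, 1981.

\end{thebibliography}
\end{document}
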